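\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{makecell}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\regret}{\operatorname{Regret}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\title{Sample Complexity of Quantum State Tomography with Bounded Quantum Memory, via Regret with Logarithmic Loss}
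\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider quantum state tomography when the copies of an unknown $d$-dimensional state arrive one at a time and only $k$ qubits can be kept between arrivals.
The quantum memory need never be reset, and classical memory and adaptivity are unrestricted.
We prove that, for every $1 \leq k \leq d^2$, the number of copies needed to reach trace-norm error $\varepsilon$ is $d^3 / ( \varepsilon^2 \sqrt{k} )$ up to a logarithmic factor.
Earlier trade-offs of this kind require all quantum information to be discarded after each batch of copies.
The proof bounds the regret of predicting the measurement outcomes under logarithmic loss, and handles the memory by a normalization that resembles the matrix division of \citet{Li2026}.
Two consequences follow.
First, at any fixed small accuracy, $\Theta ( d^2 )$ qubits of memory are necessary and sufficient for sample-optimal tomography.
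Second, estimating all Pauli expectation values to high precision takes exponentially many more copies than estimating one of them, if the memory has polynomial size.
\end{abstract}

\section{Introduction} \label{sec_intro}

The state of a $d$-dimensional quantum system is a \emph{density matrix}, that is, an element of the set $\mathcal{D}_d$ of positive semidefinite $d \times d$ matrices of trace one.
An operation that returns both a classical outcome and a quantum system is an \emph{instrument}: a family $( \mathcal{E}_y )_y$ of completely positive maps whose sum preserves the trace.
On input $\rho$, it returns the outcome $y$ with probability $\tr \mathcal{E}_y ( \rho )$, and leaves a system whose state is proportional to $\mathcal{E}_y ( \rho )$.

This paper is about the following experiment, which we call \emph{tomography with $k$ qubits of memory}.
Nature fixes $\rho^\natural \in \mathcal{D}_d$.
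Physicist owns a register $Q$ of $k$ qubits, prepared in a fixed state.
In each of $n$ rounds:
\begin{itemize}
\item Nature hands over one fresh copy of $\rho^\natural$;
\item Physicist selects an instrument from $Q \otimes \mathbb{C}^d$ to $Q$, which may depend on all earlier outcomes, and applies it to the register and the copy;
\item Physicist writes down the outcome and keeps the register for the next round.
\end{itemize}
At the end, Physicist computes a Hermitian matrix $\hat{\rho}$ from the outcomes.
The protocol is \emph{$\varepsilon$-accurate} if
\[
\Prob \left( \norm{ \hat{\rho} - \rho^\natural }_1 \leq \varepsilon \right) \geq \frac{2}{3} , \quad \text{for all } \rho^\natural \in \mathcal{D}_d .
\]
Let $n^\star ( d, k, \varepsilon )$ be the least $n$ for which an $\varepsilon$-accurate protocol exists.
Classical storage, computation, and quantum workspace within a round are all free.
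A lower bound on $n^\star$ therefore applies in particular to every quantum computer with $k$ qubits in total.

Table~\ref{table_rates} lists what is known.
With unlimited memory, the sample complexity is $\Theta ( d^2 / \varepsilon^2 )$ \citep{Haah2017,ODonnell2016}.
Without memory, it is $\Theta ( d^3 / \varepsilon^2 )$ \citep{Kueng2017,Haah2017}, even for adaptive measurements \citep{Chen2023}.
\citet{Chen2024a} interpolated between the two by letting Physicist measure batches of $b$ copies jointly, with no quantum information passed from one batch to the next.
Their rate $d^3 / ( \varepsilon^2 \sqrt{b} )$ was later sharpened and extended to all $b \leq d^2$ \citep{Pelecanos2025,Keskin2026,Nayak2026}.
On the algorithmic side, \citet{Hu2024} showed that sample-optimal tomography can be run on a stream of copies with $\widetilde{O} ( d^2 )$ qubits.
For a state of $N$ qubits, this memory is still exponential in $N$.

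\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|}
\hline
Quantum Resource & Sample Complexity & References \\
\hline
Unlimited memory & $\Theta ( d^2 / \varepsilon^2 )$ & \makecell{\citet{Haah2017} \\ \citet{ODonnell2016}} \\
\hline
No memory & $\Theta ( d^3 / \varepsilon^2 )$ & \makecell{\citet{Kueng2017} \\ \citet{Chen2023}} \\
\hline
\makecell{Batches of $b \leq d^2$ copies, \\ no memory between batches} & $\Theta \big( d^3 / ( \varepsilon^2 \sqrt{b} ) \big)$ & \makecell{\citet{Chen2024a} \\ and subsequent work} \\
\hline
$\widetilde{O} ( d^2 )$ qubits of memory & $\widetilde{O} ( d^2 / \varepsilon^2 )$ & \citet{Hu2024} \\
\hline
$k \leq d^2$ qubits of memory & $\widetilde{\Theta} \big( d^3 / ( \varepsilon^2 \sqrt{k} ) \big)$ & Theorem~\ref{thm_main} \\
\hline
\end{tabular}
\caption{Copies needed to estimate a $d$-dimensional state to trace-norm error $\varepsilon$. A tilde hides factors polylogarithmic in $d / \varepsilon$.}
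\label{table_rates}
\end{table}

The existing lower bounds miss the experiment above for two different reasons.
\begin{itemize}
\item Bounds for batches need the memory to be emptied periodically.
A small register that is never emptied can realize a measurement entangled across all $n$ copies, as in density matrix exponentiation \citep{Lloyd2014}.
\item Bounds that count qubits of memory, such as those for Pauli estimation \citep{Chen2021,Chen2024b} and for stabilizer states \citep{Arunachalam2026}, concern registers no larger than one copy, that is, $k \leq \log_2 d$.
\end{itemize}
Once the register can hold a few copies, we know of no earlier lower bound on $n^\star$ better than $\Omega ( d^2 / \varepsilon^2 )$.
This leaves a basic question open:
\begin{quote}
How many qubits does sample-optimal tomography need? Can a register of $\operatorname{polylog} ( d )$ qubits, kept coherent throughout the experiment, lower the exponent in $d^3$ at all?
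\end{quote}

Our main result determines the whole trade-off up to a logarithmic factor.

\begin{theorem} \label{thm_main}
There are universal constants $c, C > 0$ such that, for all $d \geq 2$, $1 \leq k \leq d^2$, and $0 < \varepsilon \leq 1 / 4000$,
\[
\frac{c \, d^3}{\varepsilon^2 \sqrt{ k \log \big( d^2 / ( k \varepsilon ) \big) }}
\leq n^\star ( d, k, \varepsilon ) \leq
\frac{C d^3}{\varepsilon^2} \sqrt{ \frac{\log ( \eu d^2 / k )}{k} } .
\]
\end{theorem}

The contribution is the lower bound; the upper bound combines known algorithms.
In particular, a quantum computer with $\operatorname{poly} ( N )$ qubits needs $8^N / \operatorname{poly} ( N )$ copies to learn an $N$-qubit state to small constant accuracy, whereas $O ( 4^N )$ copies suffice with unlimited memory.

The proof has parallels with two ideas of \citet{Li2026}.
The first is to play the sample complexity of tomography against the regret of predicting measurement outcomes under logarithmic loss.
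They start from a tomography lower bound and obtain a regret lower bound.
We bound tomography instead.
An accurate protocol forces Exponential Weights, with a prior near $I_d / d$, to suffer regret $\Omega ( d^2 )$, and we show that this regret accumulates slowly when the memory is small.

The second idea is their \emph{matrix division}.
To build confidence sequences, they divide a random matrix $\xi$ by its mean $\sigma$, and regard $\tr ( \omega \, \sigma^{-1/2} \xi \sigma^{-1/2} )$ as the return of a fair bet with a density matrix $\omega$ as the portfolio.
We divide the state of the memory by its value on maximally mixed inputs.
Everything that later outcomes reveal about earlier copies is then carried by one portfolio $\omega$ on $k$ qubits.
This bounds the correlation between the likelihood gradients of earlier and later copies (Lemmas~\ref{lem_memory} and~\ref{lem_swap}), and it is the step that handles a memory which is never reset.

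The lower bound has two applications, given in Section~\ref{sec_applications}.
\begin{enumerate}
\item At any fixed small accuracy, tomography with $O ( d^2 )$ copies is possible with $O ( d^2 )$ qubits of memory and impossible with $o ( d^2 )$.
The memory used by \citet{Hu2024} is thus optimal up to logarithmic factors.
\item No protocol with $\operatorname{poly} ( N )$ qubits of memory estimates all Pauli expectation values of an $N$-qubit state from $\operatorname{poly} ( N ) / \varepsilon^2$ copies at every accuracy $\varepsilon$.
\end{enumerate}

\paragraph{Notation}
Logarithms are natural unless a base is shown, and $[n] \coloneqq \{ 1, \ldots, n \}$.
We write $\norm{\cdot}_1$, $\norm{\cdot}_2$, and $\norm{\cdot}_\infty$ for the trace, Frobenius, and operator norms.
The Euclidean space of traceless Hermitian $d \times d$ matrices, with the Frobenius inner product, is $\mathbb{H}_d$.
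The von Neumann entropy is $S$, and the quantum relative entropy is $D ( \cdot \Vert \cdot )$.
The symbol $\pi$ stands for the maximally mixed state of the system at hand, and $\pi_{\cA}$ for that of the copies indexed by $\cA \subseteq [n]$.
The unitary that swaps copies $s$ and $t$ is $W_{st}$.

\section{Preliminaries on Protocols with Quantum Memory and Schur--Weyl Duality} \label{sec_prelim}

We work in a slightly larger model, which contains the batch model as the case $k = 0$.

\begin{definition}[$( b, k )$-protocol]
A \emph{$( b, k )$-protocol with $T$ rounds} is defined as in Section~\ref{sec_intro}, except that $b$ copies arrive in each round and the instruments map $Q \otimes ( \mathbb{C}^d )^{\otimes b}$ to $Q$.
It uses $n = b T$ copies.
We denote by $\cB_j \subseteq [n]$ the copies of round $j$.
\end{definition}

Private randomness and a final measurement of $Q$ can be included in the instruments.
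Let $y$ be the list of all outcomes.\footnote{We write the proofs for finitely many outcomes. In finite dimension, every instrument has a density with respect to its outcome distribution on the maximally mixed input. For general outcomes, read each map as that density and each sum as an integral.}
There are positive semidefinite matrices $M_y$ on $( \mathbb{C}^d )^{\otimes n}$, summing to the identity, such that $y$ has probability
\[
p_\rho ( y ) \coloneqq \tr ( M_y \rho^{\otimes n} )
\]
when the unknown state is $\rho$.
We omit every $y$ with $M_y = 0$.
For positive definite $\rho \in \mathcal{D}_d$, the trace of the Fisher information is
\[
J ( \rho ) \coloneqq \sum_y \frac{\norm{ \nabla p_\rho ( y ) }_2^2}{p_\rho ( y )} ,
\]
where the gradient with respect to $\rho$ is taken along $\mathbb{H}_d$.
Bounding this trace is a classical way to limit restricted measurements, going back to \citet{Gill2000}.

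We will use the following facts on the decomposition of $( \mathbb{C}^d )^{\otimes m}$ under permutations of its factors.
For a partition $\lambda$ of $m$ with at most $d$ parts, let $\lambda_1$ be its largest part, let $\Pi_\lambda$ be the corresponding isotypic projector, and set $w_\lambda \coloneqq \tr ( \Pi_\lambda ) / d^m$.
The projectors $\Pi_\lambda$ are linear combinations of permutations and sum to the identity.

\begin{theorem}[\citet{Okounkov1996,ODonnell2016}] \label{thm_schur}
The following hold.
\begin{enumerate}
\item On the range of $\Pi_\lambda \otimes I_d$, every eigenvalue of $\sum_{s = 1}^m W_{s, m + 1}$ is the content of a box that can be added to $\lambda$. In particular, it is at most $\lambda_1$.
\item If $\lambda$ is drawn with probability $w_\lambda$, then $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of a uniformly random word in $[d]^m$, and $\E [ \lambda_1 ] \leq m / d + 2 \sqrt{m}$.
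\end{enumerate}
\end{theorem}

The next lemma says that a system weakly correlated with $m$ others cannot be much aligned with them.

\begin{lemma} \label{lem_swap}
Let $\Gamma$ be a density matrix on $( \mathbb{C}^d )^{\otimes ( m + 1 )}$ whose marginal on the first $m$ factors is maximally mixed.
Let $X \coloneqq \sum_{s = 1}^m ( W_{s, m + 1} - I / d )$.
Then,
\[
\tr ( \Gamma X ) \leq 2 \sqrt{m} \quad \text{and} \quad \tr ( \Gamma X ) \leq 4 \sqrt{ m D ( \Gamma \Vert \pi ) } .
\]
\end{lemma}

\begin{proof}
The matrix $X$ commutes with permutations of the first $m$ factors, and hence with each $\Pi_\lambda \otimes I_d$.
Both $\Gamma$ and $\pi$ give weight $w_\lambda$ to this projector.
Let $\Gamma_\lambda$ and $\pi_\lambda$ be their normalized compressions to its range, and set $D_\lambda \coloneqq D ( \Gamma_\lambda \Vert \pi_\lambda )$.
Then,
\begin{equation} \label{eq_blocks}
\tr ( \Gamma X ) = \sum_\lambda w_\lambda \tr ( \Gamma_\lambda X ) , \qquad \sum_\lambda w_\lambda D_\lambda \leq D ( \Gamma \Vert \pi ) ,
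\end{equation}
where the inequality is data processing.

By Theorem~\ref{thm_schur}, the eigenvalues of $X$ on block $\lambda$ are at most $\beta_\lambda \coloneqq \lambda_1 - m / d \geq 0$, and $\sum_\lambda w_\lambda \beta_\lambda \leq 2 \sqrt{m}$.
This gives the first claim.

Changing one letter of a word changes the length of its longest weakly increasing subsequence by at most one.
The Efron--Stein inequality thus bounds the variance of $\lambda_1$ by $m / 2$, and
\[
\sum_\lambda w_\lambda \beta_\lambda^2 \leq 4 m + \frac{m}{2} .
\]
The partial trace of $W_{s, m + 1} - I / d$ over either factor $s$ or factor $m + 1$ is zero.
It follows that $\tr ( \pi_\lambda X ) = 0$, and that $v_\lambda \coloneqq \tr ( \pi_\lambda X^2 )$ satisfies
\[
\sum_\lambda w_\lambda v_\lambda = \tr ( \pi X^2 ) = m ( 1 - d^{-2} ) \leq m .
\]

We have $\eu^x \leq 1 + x + x^2 / 2$ for $x \leq 0$, and $\eu^x \leq \eu^{x^2 / 2} ( 1 + x )$ for $x \geq 0$.
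Hence, for $a \geq 0$ and every $x \leq a$, it holds that $\eu^x \leq \eu^{a^2 / 2} ( 1 + x + x^2 / 2 )$.
Applying this to the eigenvalues of $\eta X$ on block $\lambda$, with $\eta > 0$, we get
\[
\log \tr \left( \pi_\lambda \eu^{\eta X} \right) \leq \frac{\eta^2 ( \beta_\lambda^2 + v_\lambda )}{2} .
\]
Since $\pi_\lambda$ is maximally mixed on its block, the Gibbs variational principle reads
\[
\eta \tr ( \Gamma_\lambda X ) \leq D_\lambda + \log \tr \left( \pi_\lambda \eu^{\eta X} \right) .
\]
Optimizing over $\eta$ yields $\tr ( \Gamma_\lambda X ) \leq \sqrt{ 2 ( \beta_\lambda^2 + v_\lambda ) D_\lambda }$.
By \eqref{eq_blocks} and the Cauchy--Schwarz inequality, $\tr ( \Gamma X ) \leq \sqrt{ 11 m D ( \Gamma \Vert \pi ) }$.
\end{proof}

\section{Matrix Division and the Fisher Information of a Protocol} \label{sec_fisher}

This section proves the following bound.

\begin{theorem} \label{thm_fisher}
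Every $( b, k )$-protocol with $T$ rounds satisfies
\[
J ( \rho ) \leq 68 \, d^2 n \sqrt{ b + k \log ( \eu T ) } , \quad \text{for all } \rho \in \mathcal{D}_d \text{ such that } \rho \geq \frac{I_d}{2 d} .
\]
\end{theorem}

Most of the work concerns $\rho = I_d / d$.
Throughout this section, $y$ is drawn from
\[
p ( y ) \coloneqq p_{I_d / d} ( y ) = \frac{\tr M_y}{d^n} .
\]
For $\cA \subseteq [n]$, let $\mu_y^{\cA}$ be the marginal of the density matrix $M_y / \tr M_y$ on the copies in $\cA$.
We abbreviate $\mu_y^{\{ t \}}$ to $\mu_y^t$.
Since the matrices $M_y$ sum to the identity,
\begin{equation} \label{eq_mean}
\E \left[ \mu_y^{\cA} \right] = \pi_{\cA} .
\end{equation}

Let $\Delta_y^t \coloneqq \mu_y^t - I_d / d$.
By the product rule, the gradient of $p_\rho ( y )$ at $I_d / d$ equals $d \, p ( y ) \sum_t \Delta_y^t$.
Therefore,
\begin{equation} \label{eq_gram}
J ( I_d / d ) = d^2 \sum_{s, t \in [n]} G_{st} , \qquad G_{st} \coloneqq \E \left[ \tr ( \Delta_y^s \Delta_y^t ) \right] .
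\end{equation}
Note that $\tr ( \Delta_y^s \Delta_y^t ) = \tr ( \mu_y^s \mu_y^t ) - 1 / d$.
So $G_{tt} \leq 1$, and for $t \notin \cA$,
\begin{equation} \label{eq_gram_swap}
\sum_{s \in \cA} G_{st} = \tr \left( \Gamma^{\cA, t} \sum_{s \in \cA} \left( W_{st} - \frac{I}{d} \right) \right) , \qquad \Gamma^{\cA, t} \coloneqq \E \left[ \mu_y^{\cA} \otimes \mu_y^t \right] .
\end{equation}
By \eqref{eq_mean}, Lemma~\ref{lem_swap} applies to $\Gamma^{\cA, t}$.
What remains is to control its relative entropy, and this is where the size of the memory enters.

For $1 \leq u < T$, split the copies into the past $\cP_u \coloneqq \cB_1 \cup \cdots \cup \cB_u$ and the future $\cF_u \coloneqq [n] \setminus \cP_u$.

\begin{lemma} \label{lem_memory}
For every $1 \leq u < T$,
\[
\sum_{t \in \cF_u} D \left( \Gamma^{\cP_u, t} \, \middle\Vert \, \pi \right) \leq D \left( \E \left[ \mu_y^{\cP_u} \otimes \mu_y^{\cF_u} \right] \, \middle\Vert \, \pi \right) \leq k \log 2 .
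\]
\end{lemma}

\begin{proof}
Drop the subscript $u$, and set $\Gamma \coloneqq \E [ \mu_y^{\cP} \otimes \mu_y^{\cF} ]$.
The marginal of $\Gamma$ on $\cP$ is maximally mixed, and its marginal on $\cP \cup \{ t \}$ is $\Gamma^{\cP, t}$.
By strong subadditivity,
\[
D ( \Gamma \Vert \pi ) = \lvert \cF \rvert \log d - S ( \cF \mid \cP )_\Gamma \geq \sum_{t \in \cF} \big( \log d - S ( t \mid \cP )_\Gamma \big) = \sum_{t \in \cF} D ( \Gamma^{\cP, t} \Vert \pi ) .
\]
This is the first inequality.

For the second, write $y = ( x, z )$, where $x$ lists the outcomes of the first $u$ rounds.
These rounds form an instrument $( \mathcal{E}_x )_x$ from the past copies to $Q$.
Given $x$, the remaining rounds form a measurement $( N_{x, z} )_z$ on $Q$ and the future copies.
Thus, for all matrices $A$ on the past and $B$ on the future,
\begin{equation} \label{eq_cut}
\tr \big( M_y ( A \otimes B ) \big) = \tr \big( N_{x, z} ( \mathcal{E}_x ( A ) \otimes B ) \big) .
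\end{equation}
Summing over $z$ shows that $\sum_z M_{( x, z )}$ acts as the identity on the future copies.
Hence,
\begin{equation} \label{eq_causal}
\E \left[ \mu_y^{\cF} \, \middle\vert \, x \right] = \pi_{\cF} .
\end{equation}

Let $\sigma_x \coloneqq \mathcal{E}_x ( \pi_{\cP} )$ be the unnormalized state of the memory, and let $Q_x \subseteq Q$ be its support.
Because $\pi_{\cP}$ is positive definite, every $\mathcal{E}_x ( A )$ is supported on $Q_x$.
Define the matrix division
\[
\Phi_x ( A ) \coloneqq d^{- \lvert \cP \rvert} \, \sigma_x^{-1/2} \, \mathcal{E}_x ( A ) \, \sigma_x^{-1/2} ,
\]
with the inverse taken on $Q_x$.
This map is completely positive and sends the identity to the identity of $Q_x$.
Its adjoint $\Phi_x^\ast$, which is the recovery map of \citet{Petz1986} for $\mathcal{E}_x$, is therefore a quantum channel from $Q_x$ to the past copies.
Define also the portfolio
\[
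\omega_y \coloneqq \frac{\sigma_x^{1/2} \, \overline{N}_{x, z} \, \sigma_x^{1/2}}{p ( y )} , \qquad \overline{N}_{x, z} \coloneqq d^{- \lvert \cF \rvert} \tr_{\cF} N_{x, z} .
\]
By \eqref{eq_cut}, we have $p ( y ) = \tr ( \overline{N}_{x, z} \sigma_x )$, so $\omega_y$ is a density matrix on $Q_x$.
Again by \eqref{eq_cut},
\[
\tr ( \mu_y^{\cP} A ) = \frac{d^{- \lvert \cP \rvert} \tr \big( \overline{N}_{x, z} \, \mathcal{E}_x ( A ) \big)}{p ( y )} = \tr \big( \omega_y \Phi_x ( A ) \big) , \quad \text{for all } A .
\]
In other words,
\begin{equation} \label{eq_portfolio}
\mu_y^{\cP} = \Phi_x^\ast ( \omega_y ) ,
\end{equation}
where the channel $\Phi_x^\ast$ does not depend on $z$.

Set $\tau_x \coloneqq \E [ \omega_y \otimes \mu_y^{\cF} \mid x ]$ and $\overline{\omega}_x \coloneqq \E [ \omega_y \mid x ]$.
By \eqref{eq_causal}, the marginals of $\tau_x$ are $\overline{\omega}_x$ and $\pi_{\cF}$.
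Since $\omega_y \leq I$, \eqref{eq_causal} also gives $\tau_x \leq I \otimes \pi_{\cF}$.
All eigenvalues of $\tau_x$ are then at most $d^{- \lvert \cF \rvert}$, so $S ( \tau_x ) \geq \lvert \cF \rvert \log d$ and
\[
D ( \tau_x \Vert \overline{\omega}_x \otimes \pi_{\cF} ) = S ( \overline{\omega}_x ) + \lvert \cF \rvert \log d - S ( \tau_x ) \leq S ( \overline{\omega}_x ) \leq k \log 2 .
\]
By \eqref{eq_portfolio} and \eqref{eq_mean},
\[
\Gamma = \E \big[ ( \Phi_x^\ast \otimes \mathrm{id} ) ( \tau_x ) \big] , \qquad \pi_{\cP} \otimes \pi_{\cF} = \E \big[ ( \Phi_x^\ast \otimes \mathrm{id} ) ( \overline{\omega}_x \otimes \pi_{\cF} ) \big] .
\]
Joint convexity and data processing now give $D ( \Gamma \Vert \pi ) \leq k \log 2$.
\end{proof}

Lemma~\ref{lem_memory} provides one budget for each of the $T - 1$ ways of splitting time.
To use all of them, we divide the contribution of two rounds equally among the splits that separate them.

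\begin{proof}[Proof of Theorem~\ref{thm_fisher}]
For rounds $i$ and $j$, let $\overline{G}_{ij} \coloneqq \sum_{s \in \cB_i} \sum_{t \in \cB_j} G_{st}$.
For $t \in \cB_j$, apply \eqref{eq_gram_swap} and the first claim of Lemma~\ref{lem_swap} with $\cA = \cB_j \setminus \{ t \}$.
This gives $\sum_{s \in \cB_j} G_{st} \leq 1 + 2 \sqrt{b}$, and so
\begin{equation} \label{eq_diagonal}
\sum_{j = 1}^T \overline{G}_{jj} \leq 3 n \sqrt{b} .
\end{equation}

For $u < j$, define
\[
\iota_{u j} \coloneqq \sum_{t \in \cB_j} D \left( \Gamma^{\cP_u, t} \, \middle\Vert \, \pi \right) .
\]
Lemma~\ref{lem_memory} implies that $\sum_{j > u} \iota_{uj} \leq k$.
For an integer $m \geq 1$, let $\cA$ be the union of the sets $\cB_i$ with $\max \{ 0, u - m \} < i \leq u$.
Then $\lvert \cA \rvert \leq m b$, and $\Gamma^{\cA, t}$ is a marginal of $\Gamma^{\cP_u, t}$.
By \eqref{eq_gram_swap}, the second claim of Lemma~\ref{lem_swap}, data processing, and the Cauchy--Schwarz inequality,
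\begin{equation} \label{eq_window}
\sum_{\max \{ 0, u - m \} < i \leq u} \overline{G}_{ij} \leq \sum_{t \in \cB_j} 4 \sqrt{ m b \, D ( \Gamma^{\cP_u, t} \Vert \pi ) } \leq 4 b \sqrt{ m \, \iota_{uj} } .
\end{equation}

Write $h \coloneqq j - u$.
For $i \leq u$, we have the telescoping identity
\[
\frac{1}{j - i} = \sum_{m > u - i} \frac{1}{( h + m - 1 ) ( h + m )} .
\]
Exchanging the sums over $i$ and $m$ and using \eqref{eq_window}, we obtain
\[
\sum_{i = 1}^u \frac{\overline{G}_{ij}}{j - i}
\leq 4 b \sqrt{\iota_{uj}} \sum_{m \geq 1} \frac{\sqrt{m}}{( h + m - 1 ) ( h + m )}
\leq 4 b \sqrt{\iota_{uj}} \sum_{r \geq h} \frac{1}{\sqrt{r} \, ( r + 1 )}
\leq 8 b \sqrt{ \frac{\iota_{uj}}{h} } .
\]
The last step holds because the $r$-th term is at most $2 / \sqrt{r} - 2 / \sqrt{r + 1}$.
Each pair $i < j$ satisfies $i \leq u < j$ for exactly $j - i$ values of $u$.
By the Cauchy--Schwarz inequality and $\sum_{h \leq T} 1 / h \leq \log ( \eu T )$,
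\begin{equation} \label{eq_off_diagonal}
\sum_{i < j} \overline{G}_{ij} = \sum_{u = 1}^{T - 1} \sum_{j > u} \sum_{i = 1}^u \frac{\overline{G}_{ij}}{j - i} \leq 8 b \sum_{u = 1}^{T - 1} \sum_{j > u} \sqrt{ \frac{\iota_{uj}}{j - u} } \leq 8 n \sqrt{ k \log ( \eu T ) } .
\end{equation}
Together, \eqref{eq_gram}, \eqref{eq_diagonal}, and \eqref{eq_off_diagonal} show that
\begin{equation} \label{eq_center}
J ( I_d / d ) \leq d^2 n \left( 3 \sqrt{b} + 16 \sqrt{ k \log ( \eu T ) } \right) \leq 17 \, d^2 n \sqrt{ b + k \log ( \eu T ) } .
\end{equation}

Finally, fix $\rho \geq I_d / ( 2 d )$.
The map
\[
\Lambda ( A ) \coloneqq \frac{A}{2} + \tr ( A ) \left( \rho - \frac{I_d}{2 d} \right)
\]
is a quantum channel, and $\Lambda ( I_d / d + H ) = \rho + H / 2$ for every $H \in \mathbb{H}_d$.
Applying $\Lambda$ to each copy on arrival turns the given protocol into another $( b, k )$-protocol with $T$ rounds.
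The Fisher information of the new protocol at $I_d / d$ has trace $J ( \rho ) / 4$.
The theorem follows by applying \eqref{eq_center} to the new protocol.
\end{proof}

\section{Regret of Exponential Weights and the Sample Complexity Lower Bound} \label{sec_regret}

Suppose that a forecaster watches the experiment, announces a distribution for each outcome before it appears, and suffers the logarithmic loss.
Given a prior on $\mathcal{D}_d$, Exponential Weights predicts with the conditional distributions of $\overline{p}$, the average of $p_\rho$ over the prior.
Its losses sum to $- \log \overline{p} ( y )$, so its regret against a state $\rho$ is
\[
\regret ( \rho; y ) \coloneqq \log \frac{p_\rho ( y )}{\overline{p} ( y )} .
\]
For $b = 1$ and $k = 0$, this is the game studied by \citet{Li2026}, with the observed measurement operator as Nature's move.

We choose the prior as follows.
Let $Z$ be a standard Gaussian vector in $\mathbb{H}_d$, and let $\operatorname{proj}$ be the Euclidean projection onto the convex set
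\[
\mathcal{K} \coloneqq \left\{ H \in \mathbb{H}_d : \norm{ H }_\infty \leq 4 \sqrt{d} \right\} .
\]
For $0 < \varepsilon \leq 1 / 4000$, define
\[
\gamma \coloneqq 500 \, \varepsilon , \qquad \rho_Z \coloneqq \frac{I_d}{d} + \frac{\gamma}{d^{3/2}} \operatorname{proj} ( Z ) .
\]
As $\gamma \leq 1 / 8$, the matrix $\rho_Z$ is a density matrix and $\rho_Z \geq I_d / ( 2 d )$.
Let $Y$ be the outcome list of the protocol run on $\rho_Z$, and set
\[
R \coloneqq \E \left[ \regret ( \rho_Z; Y ) \right] .
\]
This expected regret equals the mutual information between $Z$ and $Y$.
We bound it from both sides.
The upper bound passes from Fisher information to mutual information through a logarithmic Sobolev inequality, as in \citet{Aras2019}.

\begin{proposition} \label{prop_upper}
Every $( b, k )$-protocol with $T$ rounds satisfies
\[
R \leq \frac{34 \, \gamma^2 n}{d} \sqrt{ b + k \log ( \eu T ) } .
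\]
\end{proposition}

\begin{proof}
For each $y$, the function $f_y ( Z ) \coloneqq p_{\rho_Z} ( y )$ is Lipschitz and lies between two positive constants.
The Gaussian logarithmic Sobolev inequality \citep{Gross1975} states that
\[
\E \left[ f_y ( Z ) \log \frac{f_y ( Z )}{\E [ f_y ( Z ) ]} \right] \leq \frac{1}{2} \E \left[ \frac{\norm{ \nabla f_y ( Z ) }_2^2}{f_y ( Z )} \right] .
\]
The left-hand sides sum over $y$ to $R$.
Since $Z \mapsto \rho_Z$ is $\gamma d^{-3/2}$-Lipschitz, the right-hand sides sum to at most $\gamma^2 \, \E [ J ( \rho_Z ) ] / ( 2 d^3 )$.
It remains to apply Theorem~\ref{thm_fisher}.
\end{proof}

The bound in the other direction is a standard Fano-type argument, given in Appendix~\ref{app_lower}.

\begin{proposition} \label{prop_lower}
Every $\varepsilon$-accurate protocol satisfies $R \geq d^2 / 4$.
\end{proposition}

Comparing the two propositions gives the general form of our lower bound.

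\begin{theorem} \label{thm_general}
Let $d \geq 2$, $b \geq 1$, $k \geq 0$, and $0 < \varepsilon \leq 1 / 4000$.
Every $\varepsilon$-accurate $( b, k )$-protocol with $T$ rounds and $n = b T$ copies satisfies
\[
n \sqrt{ b + k \log ( \eu T ) } \geq \frac{c_0 \, d^3}{\varepsilon^2} , \qquad c_0 \coloneqq \frac{1}{136 \cdot 500^2} .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Take an $\varepsilon$-accurate protocol with $k$ qubits of memory and $n$ copies.
Merge its rounds into groups of $b \coloneqq \min \{ n, k \}$, and fill the last group with unused copies.
The result is a $( b, k )$-protocol with at most $2 n$ copies and $T \leq 1 + n / k$ rounds.
By Theorem~\ref{thm_general},
\begin{equation} \label{eq_implicit}
2 n \sqrt{ 2 k \log \big( \eu ( 1 + n / k ) \big) } \geq \frac{c_0 \, d^3}{\varepsilon^2} .
\end{equation}
Let $L \coloneqq d^2 / ( k \varepsilon ) \geq 4000$.
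If $n \geq d^3 / ( \varepsilon^2 \sqrt{k} )$, the claimed lower bound holds for any $c \leq 1$.
Otherwise, $n / k \leq ( d^2 / k )^{3/2} \varepsilon^{-2} \leq L^2$, so the logarithm in \eqref{eq_implicit} is at most $3 \log L$.
The lower bound then holds with $c = c_0 / 5$.
The upper bound is proved in Appendix~\ref{app_upper}.
\end{proof}

\begin{remark} \label{rem_gap}
For $k = 0$, Theorem~\ref{thm_general} recovers the known tight bounds for single copies and for batches, with no logarithmic loss.
For $k \geq 1$, the two sides of Theorem~\ref{thm_main} differ by a factor of order
\[
\sqrt{ \log ( \eu d^2 / k ) \, \log \big( d^2 / ( k \varepsilon ) \big) } = O \big( \log ( d / \varepsilon ) \big) .
\]
This factor is a constant when $\varepsilon$ is fixed and $k$ is proportional to $d^2$.
We do not determine the exact logarithmic factor in the other regimes.
\end{remark}

\section{Memory Requirements of Sample-Optimal Tomography and Pauli Estimation} \label{sec_applications}

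The first corollary answers the question of how many qubits sample-optimal tomography needs.

\begin{corollary} \label{cor_memory}
Let $0 < \varepsilon \leq 1 / 4000$.
With $d^2$ qubits of memory, $O ( d^2 / \varepsilon^2 )$ copies suffice for $\varepsilon$-accurate tomography.
Conversely, for every $A > 0$ there is a constant $c_A > 0$ such that each $\varepsilon$-accurate protocol with $k \geq 1$ qubits of memory and at most $A d^2 / \varepsilon^2$ copies has
\[
k \geq \frac{c_A \, d^2}{\log ( 1 / \varepsilon )} .
\]
\end{corollary}

\begin{proof}
The first claim is the upper bound of Theorem~\ref{thm_main} at $k = d^2$.
For the second, we may assume that $x \coloneqq d^2 / k \geq 1$.
The lower bound of Theorem~\ref{thm_main} gives $x \leq ( A / c )^2 ( \log x + \log ( 1 / \varepsilon ) )$.
Since $\log x \leq \sqrt{x}$ and $\log ( 1 / \varepsilon ) \geq 1$, it follows that $x \leq C_A \log ( 1 / \varepsilon )$ for a constant $C_A$ depending only on $A$.
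\end{proof}

Next, consider estimating $\tr ( P \rho^\natural )$ for all $N$-qubit Pauli matrices $P$.
\citet{Chen2024b} showed that measuring batches of $\operatorname{poly} ( N )$ copies cannot achieve the sample complexity $\operatorname{poly} ( N ) / \varepsilon^2$ at every accuracy.
The next corollary reaches the same conclusion for a memory of polynomial size that is never reset.

\begin{corollary} \label{cor_pauli}
Let $k \geq 1$ and $0 < \varepsilon \leq 1 / 8000$.
Suppose that a protocol with $k$ qubits of memory estimates all Pauli expectation values of every $N$-qubit state to within $\varepsilon$, simultaneously with probability at least $2 / 3$.
Then, its number of copies satisfies
\[
n = \Omega \left( \frac{\min \{ 2^N, 1 / \varepsilon \}}{\varepsilon^2 \sqrt{ k \log ( 1 / \varepsilon ) }} \right) .
\]
\end{corollary}

\begin{proof}
Let $d \geq 2$ be the largest power of two not exceeding $\min \{ 2^N, 1 / ( 4000 \varepsilon ) \}$.
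Given $\rho \in \mathcal{D}_d$, pad each copy with fixed qubits and run the protocol.
From the estimates $a_P$ for the $d^2$ Pauli matrices on the original qubits, form $\hat{\rho} \coloneqq \sum_P a_P P / d$.
When all estimates are accurate,
\[
\norm{ \hat{\rho} - \rho }_1 \leq \sqrt{d} \norm{ \hat{\rho} - \rho }_2 = \Big( \sum_P \big( a_P - \tr ( P \rho ) \big)^2 \Big)^{1/2} \leq d \varepsilon .
\]
Theorem~\ref{thm_general}, with $b = 1$ and accuracy $d \varepsilon$, gives $n \sqrt{ 2 k \log ( \eu n ) } \geq c_0 d / \varepsilon^2$.
Either $n \geq d / \varepsilon^2$, or $\log ( \eu n ) \leq 3 \log ( 1 / \varepsilon )$.
The claim holds in both cases.
\end{proof}

Measuring single copies in $2^N + 1$ mutually unbiased stabilizer bases solves this problem with $O ( N 2^N / \varepsilon^2 )$ copies.
So for $\varepsilon \leq 2^{-N}$, a memory of $\operatorname{poly} ( N )$ qubits saves at most a factor polynomial in $N$ and $\log ( 1 / \varepsilon )$.

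\section{Concluding Remarks}

Up to a logarithmic factor, $k \leq d^2$ qubits of memory reduce the sample complexity of tomography by a factor of $\sqrt{k}$, however long they are kept coherent.
The size of the memory enters the lower bound only through Lemma~\ref{lem_memory}, where matrix division reduces the dependence between past and future to a single $k$-qubit portfolio.

Three questions remain.
The first is to close the gap in Remark~\ref{rem_gap}; in particular, we do not know whether the factor $\log ( 1 / \varepsilon )$ in Corollary~\ref{cor_memory} is needed.
The second is the trade-off for states of low rank, which our reduction to the maximally mixed state does not capture.
The third is tomography of quantum channels.
There, Physicist chooses the inputs, so the marginal on the past need not be maximally mixed and Lemma~\ref{lem_swap} would have to be replaced.

\section*{AI Disclosure}
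This paper, including its proofs, was written by an AI system and has not been checked by a human.
Several references are cited from memory, among them \citet{Keskin2026} and \citet{Nayak2026}, on which no proof depends.

\appendix

\section{Proof of Proposition \ref{prop_lower}} \label{app_lower}

Let $\ell \coloneqq d^2 - 1$ be the dimension of $\mathbb{H}_d$.
Note that $\ell \geq 3$ and $d^2 \leq 4 \ell / 3$.

We first check that $Z$ usually lies in $\mathcal{K}$.
For unit vectors $v, w \in \mathbb{C}^d$,
\[
\E \left[ ( v^\ast Z v - w^\ast Z w )^2 \right] = \norm{ v v^\ast - w w^\ast }_2^2 \leq 2 \norm{ v - w }^2 .
\]
Compare this process with $\sqrt{2} \langle g, v \rangle$, where $g$ is a standard Gaussian vector in $\mathbb{R}^{2 d} \cong \mathbb{C}^d$.
The Sudakov--Fernique inequality shows that the largest eigenvalue of $Z$ has mean at most $2 \sqrt{d}$.
That eigenvalue is a $1$-Lipschitz function of $Z$, so Gaussian concentration and symmetry give
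\[
\Prob ( Z \notin \mathcal{K} ) \leq 2 \eu^{- 2 d} \leq 2 \eu^{-4} .
\]

Let $\hat{\rho} ( y )$ be the estimate computed from $y$, and define
\[
\mathcal{S}_y \coloneqq \left\{ H \in \mathcal{K} : \norm{ \hat{\rho} ( y ) - \rho_H }_1 \leq \varepsilon \right\} .
\]
Since the protocol is $\varepsilon$-accurate, $\Prob ( Z \in \mathcal{S}_Y ) \geq 2 / 3 - 2 \eu^{-4} \geq 3 / 5$.

Each set $\mathcal{S}_y$ is small.
For $H, H' \in \mathcal{S}_y$, we have
\[
\norm{ H - H' }_2^2 \leq \norm{ H - H' }_1 \norm{ H - H' }_\infty \leq \frac{2 \varepsilon d^{3/2}}{\gamma} \cdot 8 \sqrt{d} = \frac{16 \, d^2}{500} \leq \eu^{-3} \ell .
\]
So $\mathcal{S}_y$ lies in a Euclidean ball of radius $r$, where $r^2 = \eu^{-3} \ell$.
Bounding the Gaussian density by its maximum, we get
\[
\Prob ( Z \in \mathcal{S}_y ) \leq \frac{( r^2 / 2 )^{\ell / 2}}{( \ell / 2 )!} \leq \left( \frac{\eu r^2}{\ell} \right)^{\ell / 2} = \eu^{- \ell} , \quad \text{for every fixed } y .
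\]

The event $\{ Z \in \mathcal{S}_Y \}$ thus has probability at least $3 / 5$ under the joint law of $( Z, Y )$, and at most $\eu^{- \ell}$ under the product of its marginals.
The relative entropy between these two laws is $R$.
Data processing, applied to the indicator of the event, yields
\[
R \geq \frac{3 \ell}{5} - \log 2 \geq \frac{\ell}{3} \geq \frac{d^2}{4} .
\]

\section{Proof of the Upper Bound in Theorem \ref{thm_main}} \label{app_upper}

We simulate the following batch algorithm.

\begin{theorem}[\citet{Pelecanos2025}] \label{thm_batch}
For every $1 \leq b \leq d^2$ and $0 < \varepsilon < 1$, there is an $\varepsilon$-accurate $( b, 0 )$-protocol that uses $O ( d^3 / ( \varepsilon^2 \sqrt{b} ) )$ copies.
\end{theorem}

An unfinished batch can be stored in compressed form, as in \citet{Yang2016} and \citet{Hu2024}.
By Schur--Weyl duality, $( \mathbb{C}^d )^{\otimes j} \cong \bigoplus_\lambda V_\lambda \otimes U_\lambda$, where permutations act irreducibly on $U_\lambda$.
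The state $\rho^{\otimes j}$ is block diagonal, and each block is the tensor product of a matrix on $V_\lambda$ with the identity on $U_\lambda$.
Discarding the factors $U_\lambda$ is therefore a channel that can be reversed exactly on $\rho^{\otimes j}$, without knowing $\rho$.
Its output has dimension
\[
\sum_\lambda \dim V_\lambda \leq \sum_\lambda ( \dim V_\lambda )^2 = \binom{j + d^2 - 1}{j} ,
\]
as both sides of the equality are the dimension of the space of matrices that commute with all permutations.

Let $b$ be the largest integer in $[ d^2 ]$ such that $\binom{b + d^2 - 2}{b - 1} \leq 2^k$; the value $b = 1$ always qualifies.
When a copy arrives, Physicist decompresses the register and appends the copy.
If there are now $b$ copies, Physicist measures them as in Theorem~\ref{thm_batch}; otherwise, Physicist compresses them again.
This is a protocol with $k$ qubits of memory, so $n^\star ( d, k, \varepsilon ) = O ( d^3 / ( \varepsilon^2 \sqrt{b} ) )$.

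It remains to show that $k / b = O ( \log ( \eu d^2 / k ) )$.
This is clear if $b = d^2$.
If $b < d^2$, the maximality of $b$ gives
\[
2^k < \binom{b + d^2 - 1}{b} \leq \left( \frac{2 \eu d^2}{b} \right)^b .
\]
With $x \coloneqq k / b$, this reads $x < \log_2 ( 2 \eu d^2 / k ) + \log_2 x$.
Since $\log_2 x \leq x / 2 + 1$, we conclude that $x < 2 \log_2 ( 4 \eu d^2 / k )$.

\end{document}
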